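# Structured stability radii of dissipative Hamiltonian systems under perturbations of all three coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the structured stability radii of a dissipative Hamiltonian system $\dot x=(J-R)Qx$ when $J$, $R$ and the energy matrix $Q$ are perturbed simultaneously. Benner, Mehrmann, Prajapati and Sharma treated the case of fixed $Q$ and left this problem open. For semidefinite and for indefinite structure-preserving perturbations, we express the radius exactly through the two smallest eigenvalues of an explicit $n\times n$ Hermitian matrix that depends on a fixed number of real parameters. For fixed $Q$, this replaces the nonconvex minimization over $\mathbb C^n$ in the known formula by a problem in two real variables. We also show that all the radii, for complex or real perturbations, can be computed globally in time polynomial in the input size and the number of correct digits.

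**Keywords:** dissipative Hamiltonian system, structured stability radius, uncertain Hamiltonian, joint numerical range, eigenvalue optimization

**MSC:** 93D20, 93D09, 65F15, 90C20

**Novelty statement.** The main contributions are:

- exact formulas for the structured radii under joint perturbations of $J,R,Q$, with optimal perturbations (Section 3);
- eigenvalue formulas for the structure-preserving radii that remain exact when Lagrangian duality fails (Theorem 4.4);
- global computation with guaranteed error, also for fixed $Q$ (Section 5).

## 1 Introduction

Setting the input of a linear time-invariant port-Hamiltonian system to zero leaves a *dissipative Hamiltonian (DH) system*

$$\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\ge0,\quad Q>0, \tag{1.1}$$

with $J,R,Q\in\mathbb C^{n,n}$. The energy $x^*Qx$ does not increase along solutions, so the system is stable. A perturbation that respects the structure can still destroy asymptotic stability. The size of the smallest such perturbation is a *structured stability radius*.

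Benner, Mehrmann, Prajapati and Sharma [6] determined three such radii for joint perturbations of $J$ and $R$. Their Theorem 3.1 concerns skew-Hermitian $\Delta_J$ and $\Delta_R\le0$ with $R+\Delta_R\ge0$. With the convention $0/0=0$, it reads

$$r^{S_d}(J,R)^2=\inf_{\omega\in\mathbb R}\ \inf_{\|y\|=1}\left\{\Big(\frac{y^*R^2y}{y^*Ry}\Big)^2+\|(i\omega Q^{-1}-J)y\|^2\right\}. \tag{1.2}$$

They evaluate (1.2) by a local iteration. Their conclusions name two open problems: perturbing $Q$ together with $J$ and $R$, and computing the radii with a guarantee of global optimality.

The matrix $Q$ contains masses, stiffnesses or capacitances, which may be uncertain. Holding it fixed can overstate robustness by an arbitrary factor.

**Example 1.1.** For $\varepsilon,L>0$ let

$$J=iLI_2,\qquad R=\begin{bmatrix}1+\varepsilon&1\\1&1+\varepsilon\end{bmatrix},\qquad Q=\operatorname{diag}(1,1+\varepsilon).$$

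If the second term in (1.2) is at most $1$, then $\sin\angle(y,Q^{-1}y)\le1/L$. For large $L$ this forces $y$ to be near a coordinate direction, where the first term exceeds $4$. Hence $r^{S_d}(J,R)\ge1$. Since $R>0$, no Hermitian perturbation of $Q$ alone of norm less than $1$ creates an imaginary eigenvalue either. But $\Delta_R=-\varepsilon I$ and $\Delta_Q=\operatorname{diag}(0,-\varepsilon)$ together create the eigenvalue $iL$, at cost $\sqrt2\,\varepsilon$.

Mehl, Mehrmann and Sharma perturbed $J$, $R$ and $Q$ one at a time in [13], and treated real perturbations of $R$ in [14]. Large-scale methods are developed in [3], and lower bounds for joint perturbations of $J$ and $R$ appear in [5]. The closest work since [6] is [7], which perturbs all coefficients of a descriptor system $E\dot x=(J-R)x$. Applied to (1.1) with $E=Q^{-1}$, it measures $\|(Q+\Delta_Q)^{-1}-Q^{-1}\|$ in place of $\|\Delta_Q\|$, and so concerns a different distance.

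We solve both problems from [6]. Inversion maps a norm ball around $Q$ onto an order interval. This reduces the structure-preserving radii to the minimization of a Hermitian form under a normalization and three further constraints. With two further constraints, convexity of the numerical range would give an eigenvalue formula, as in [8, 10]. With three there can be a duality gap, and we obtain the exact value from the second eigenvalue.

For the class that allows $R+\Delta_R$ to become indefinite, we obtain an exact variational formula and a polynomial-time algorithm, but no eigenvalue formula. For real perturbations we obtain the algorithm only.

Section 2 defines the radii and collects mapping results. Section 3 derives the variational formulas, and Section 4 turns them into eigenvalue formulas. Section 5 treats global computation and gives an example with a duality gap.

## 2 Preliminaries

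We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Lambda(A)$ for the spectrum, and $\lambda_1(A)\le\lambda_2(A)\le\cdots$ for the eigenvalues of a Hermitian matrix. Throughout, $q:=\lambda_1(Q)$, $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $\min\emptyset=+\infty$. The size of a triple $\Delta=(\Delta_J,\Delta_R,\Delta_Q)$ is

$$|||\Delta|||=\big(\|\Delta_J\|^2+\|\Delta_R\|^2+\|\Delta_Q\|^2\big)^{1/2}.$$

**Definition 2.1.** Let $S$ be the set of triples with $\Delta_J$ skew-Hermitian, $\Delta_R$ and $\Delta_Q$ Hermitian, and $Q+\Delta_Q\ge0$. For $\rho,\kappa\in\{0,1\}$, let $S_{\rho\kappa}$ consist of the triples in $S$ with

$$R+\Delta_R\ge0,\qquad \Delta_R\le0\ \text{ if }\rho=0,\qquad \Delta_Q\le0\ \text{ if }\kappa=0.$$

Put $S_d=S_{00}$ and $S_i=S_{11}$. For each of these five sets $\mathbb S$, define

$$r^{\mathbb S}(J,R,Q)=\min\big\{|||\Delta|||:\ \Delta\in\mathbb S,\ \Lambda\big((J+\Delta_J-R-\Delta_R)(Q+\Delta_Q)\big)\cap i\mathbb R\ne\emptyset\big\}.$$

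Imposing $\Delta_Q=0$ gives the radii $r^{\mathbb S}(J,R)$ of [6].

The conditions on $\Delta_Q$ are those imposed on $\Delta_E$ in [7]. The feasible set is closed and contains $(0,0,-qI)$. So the minimum exists, and

$$r^{\mathbb S}(J,R,Q)\le q. \tag{2.1}$$

Every perturbation smaller than the radius therefore keeps the energy matrix positive definite.

**Lemma 2.2** (cf. [13, Lemma 3.1]). *For a system (1.1), $\omega\in\mathbb R$ and $y=Qx$, we have $(J-R)Qx=i\omega x$ if and only if $Ry=0$ and $Jy=i\omega x$.*

*Proof.* Multiplying the first equation by $y^*$ and taking real parts gives $y^*Ry=0$, hence $Ry=0$. The rest is immediate. ∎

The next lemma is Krein's theorem on norm-preserving Hermitian extensions [12]; see also [9]. The skew-Hermitian case follows by multiplying by $i$, and the real case by taking real parts. Explicit solutions for $k=1$ are listed in [6, Lemma 2.3].

**Lemma 2.3.** *Let $X,W\in\mathbb F^{n,k}$ and $a\ge0$. There is a Hermitian (skew-Hermitian) $\Delta\in\mathbb F^{n,n}$ with $\Delta X=W$ and $\|\Delta\|\le a$ if and only if $X^*W$ is Hermitian (skew-Hermitian) and $W^*W\le a^2X^*X$.*

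For $b\ge0$ put

$$F_b=(R-bI)(R+\rho bI).$$

Thus $F_b=R^2-bR$ for $\rho=0$, and $F_b=R^2-b^2I$ for $\rho=1$. The following lemma treats both kinds of perturbation of $R$ from [6, 13] at once. Its construction is Krein's shorted operator.

**Lemma 2.4.** *Let $0\le R\in\mathbb F^{n,n}$ and $Y\in\mathbb F^{n,k}$. There is a Hermitian $\Delta_R\in\mathbb F^{n,n}$ with*

$$-bI\le\Delta_R\le\rho bI,\qquad R+\Delta_R\ge0,\qquad (R+\Delta_R)Y=0$$

*if and only if $Y^*F_bY\le0$. In that case one may take*

$$\Delta_R=\rho bI-R_+^{1/2}\Pi R_+^{1/2}, \tag{2.2}$$

*where $R_+=R+\rho bI$ and $\Pi$ is the orthogonal projector onto the range of $R_+^{1/2}Y$.*

*Proof.* The bounds on $\Delta_R$ imply $(\Delta_R+bI)(\Delta_R-\rho bI)\le0$. Together with $\Delta_RY=-RY$, this gives $Y^*F_bY\le0$.

Conversely, for (2.2) the matrix $R+\Delta_R=R_+^{1/2}(I-\Pi)R_+^{1/2}$ is positive semidefinite and annihilates $Y$. Since $F_b=R_+^2-(1+\rho)bR_+$, the hypothesis says that $\Pi R_+\Pi\le(1+\rho)b\,\Pi$. Hence $\|R_+^{1/2}\Pi R_+^{1/2}\|=\|\Pi R_+\Pi\|\le(1+\rho)b$, which gives the bounds on $\Delta_R$. ∎

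## 3 Stability radii under structured perturbations of $J$, $R$ and $Q$

For $\omega\in\mathbb R$ and $0\le c<q$, define the Hermitian matrices

$$E_+=(Q-cI)^{-1},\qquad E_-=(Q+\kappa cI)^{-1},\qquad E_0=\tfrac12(E_++E_-),$$

$$G=-iJ-\omega E_0,\qquad D=\tfrac{|\omega|}2(E_+-E_-). \tag{3.1}$$

Then $D>0$ if $\omega c\ne0$, and $D=0$ otherwise. For $y\in\mathbb C^n$ put

$$\mathcal U(y)=\{u\in\mathbb C^n:\ u^*D^{-1}u\le y^*Dy,\ \ \Im(y^*u)=0\}$$

if $D>0$, and $\mathcal U(y)=\{0\}$ if $D=0$. Unless stated otherwise, infima over $\omega,b,c$ run over $\omega\in\mathbb R$, $b\ge0$ and $0\le c<q$.

**Lemma 3.1.** *We have $\{\omega(Q+\Delta_Q)^{-1}y:\ -cI\le\Delta_Q\le\kappa cI\}=\omega E_0y+\mathcal U(y)$.*

*Proof.* This is clear if $\omega c=0$. Otherwise, inversion reverses the order of positive definite matrices, so $(Q+\Delta_Q)^{-1}$ runs through exactly the matrices $E$ with $E_-\le E\le E_+$. Equivalently,

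$$\omega(Q+\Delta_Q)^{-1}=\omega E_0+D^{1/2}\Theta D^{1/2},\qquad \Theta=\Theta^*,\quad\|\Theta\|\le1. \tag{3.2}$$

By Lemma 2.3, some such $\Theta$ satisfies $\Theta D^{1/2}y=D^{-1/2}u$ if and only if $u\in\mathcal U(y)$. ∎

### 3.1 The structured stability radius $r^{S_d}(J,R,Q)$

The argument for $S_d$ applies to all four sets $S_{\rho\kappa}$. Let $\alpha(\omega,b,c)$ be the least value of $\|\Delta_J\|$ over the triples in $S_{\rho\kappa}$ that create the eigenvalue $i\omega$ and satisfy $\|\Delta_R\|\le b$ and $\|\Delta_Q\|\le c$.

**Theorem 3.2.** *For an asymptotically stable system (1.1),*

$$\alpha(\omega,b,c)^2=\min\big\{\|Gy-u\|^2:\ \|y\|=1,\ y^*F_by\le0,\ u\in\mathcal U(y)\big\} \tag{3.3}$$

*and*

$$r^{S_{\rho\kappa}}(J,R,Q)^2=\min\Big\{q^2,\ \inf_{\omega,b,c}\big(b^2+c^2+\alpha(\omega,b,c)^2\big)\Big\}. \tag{3.4}$$

*If the radius is less than $q$, the infimum is attained. Minimizers $\omega,b,c,y,u$ then give an optimal triple as follows:*

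- *$\Delta_J$ is a skew-Hermitian matrix of least norm with $\Delta_Jy=i(u-Gy)$;*
- *$\Delta_R$ is given by (2.2) with $Y=y$;*
- *$\Delta_Q$ is given by (3.2) with $\Theta D^{1/2}y=D^{-1/2}u$, and $\Delta_Q=0$ if $D=0$.*

*Proof.* Since $c<q$, the admissible $\Delta_Q$ of norm at most $c$ are those with $-cI\le\Delta_Q\le\kappa cI$, and the perturbed system is again of the form (1.1). By Lemma 2.2, it has the eigenvalue $i\omega$ if and only if some unit vector $y$ satisfies

$$(R+\Delta_R)y=0,\qquad \Delta_Jy=i\omega(Q+\Delta_Q)^{-1}y-Jy. \tag{3.5}$$

By Lemma 2.4, the first equation has an admissible solution of norm at most $b$ exactly when $y^*F_by\le0$. By Lemma 3.1, the right-hand side of the second equation runs through the vectors $i(u-Gy)$ with $u\in\mathcal U(y)$. For these, $y^*(u-Gy)$ is real. So by Lemma 2.3 a skew-Hermitian solution $\Delta_J$ exists, and its least norm is $\|Gy-u\|$. This proves (3.3).

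Every feasible choice of $\omega,b,c,y,u$ gives, by the stated construction, a triple of squared size at most $b^2+c^2+\|Gy-u\|^2$. With (2.1), this proves "$\le$" in (3.4), and equality if the radius is $q$. If the radius is less than $q$, take an optimal triple with eigenvalue $i\omega$ and put $b=\|\Delta_R\|$ and $c=\|\Delta_Q\|<q$. This gives "$\ge$" and attainment. ∎

For $\rho=0$, the least $b\ge0$ with $y^*F_by\le0$ is $y^*R^2y/y^*Ry$. Thus (1.2) is the slice $c=0$ of the infimum in (3.4).

### 3.2 The structured stability radius $r^{S_i}(J,R,Q)$

**Corollary 3.3.** *For $\rho=1$, and in particular for $S_i$,*

$$r^{S_{1\kappa}}(J,R,Q)^2=\min\Big\{q^2,\ \inf_{\omega,c}\Big(c^2+\min_{\|y\|=1,\ u\in\mathcal U(y)}\big(\|Ry\|^2+\|Gy-u\|^2\big)\Big)\Big\}. \tag{3.6}$$

*If $Q=I$, then*

$$r^{S_i}(J,R,I)=\min\left\{1,\ \min_{|\varphi|\le\pi/2}\sigma_{\min}\begin{bmatrix}R\\ \cos\varphi\,J-i\sin\varphi\,I\end{bmatrix}\right\}.$$

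*Proof.* For a unit vector $y$, the constraint $y^*F_by\le0$ now reads $b\ge\|Ry\|$. This gives (3.6).

For $Q=I$ and $\kappa=1$, use $\nu=\omega/(1-c^2)$ in place of $\omega$. Then $G=-iJ-\nu I$ and $D=c|\nu|I$. The distance from $Gy$ to $\mathcal U(y)$ is $(\|Gy\|-c|\nu|)_+$, and

$$\min_{c\ge0}\big(c^2+(\|Gy\|-c|\nu|)_+^2\big)=\frac{\|Gy\|^2}{1+\nu^2}.$$

Admitting $c\ge1$ does not change the outer minimum with $q^2=1$. Now put $\nu=\tan\varphi$. ∎

### 3.3 The structured stability radius $r^{S}(J,R,Q)$

**Theorem 3.4.** *For an asymptotically stable system (1.1), put $g=(J-R)y-i\omega x$. Then*

$$r^S(J,R,Q)^2=\min\left\{q^2,\ \inf\left(\frac{\|g\|^2+|y^*g|^2}{2}+\frac{\|y-Qx\|^2}{\|x\|^2}\right)\right\},$$

*where the infimum runs over $\omega\in\mathbb R$, $x\ne0$ and $\|y\|=1$ with $\Im(x^*y)=0$.*

*Proof.* By (2.1), only triples of size less than $q$ matter, and for these $Q+\Delta_Q>0$ holds automatically. Such a triple creates the eigenvalue $i\omega$ if and only if there are $x\neq0$ and a unit vector $y$ with

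$$\Delta_Qx=y-Qx,\qquad(\Delta_R-\Delta_J)y=g.$$

By Lemma 2.3, the first equation has a Hermitian solution exactly when $x^*y$ is real, and the least norm is $\|y-Qx\|/\|x\|$.

For the second equation, put $v=\Delta_Ry$ and $w=\Delta_Jy$. By Lemma 2.3 we must minimize $\|v\|^2+\|w\|^2$ subject to $v-w=g$, $y^*v\in\mathbb R$ and $y^*w\in i\mathbb R$. These conditions imply $y^*(v+w)=\overline{y^*g}$. Hence

$$2\big(\|v\|^2+\|w\|^2\big)=\|g\|^2+\|v+w\|^2\ge\|g\|^2+|y^*g|^2.$$

Equality holds for the feasible pair $v=\frac12(\overline{y^*g}\,y+g)$, $w=\frac12(\overline{y^*g}\,y-g)$. ∎

## 4 Minimization of a Rayleigh quotient under three constraints

We now eliminate the vectors from (3.3). As in [6, Section 4], the tool is the joint numerical range.

**Lemma 4.1.** *Let $A_1,A_2,A_3\in\mathbb C^{n,n}$ be Hermitian, let $\mathcal V\ne\{0\}$ be a subspace, and put*

$$\mathcal W=\{(y^*A_1y,\,y^*A_2y,\,y^*A_3y):\ y\in\mathcal V,\ \|y\|=1\}.$$

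1. *If $\dim\mathcal V\ne2$, then $\mathcal W$ is convex.*
2. *In every case, $\mathcal W$ contains the boundary of $\operatorname{conv}\mathcal W$ in $\mathbb R^3$. Hence every unbounded connected set that meets $\operatorname{conv}\mathcal W$ also meets $\mathcal W$.*

*Proof.* Part 1 is trivial in dimension one. In dimension at least three it is the theorem of Au-Yeung and Poon; see [4]. Since $\mathcal W$ is compact, part 2 follows in these cases.

In dimension two, the rank-one projectors $yy^*$ form a sphere in the three-dimensional affine space of Hermitian matrices of trace one. So $\mathcal W$ and $\operatorname{conv}\mathcal W$ are the images of a sphere and its ball under an affine map of $\mathbb R^3$. If the map is invertible, $\mathcal W$ is the boundary of $\operatorname{conv}\mathcal W$. Otherwise every point of the ball lies on a line on which the map is constant, and $\mathcal W=\operatorname{conv}\mathcal W$. ∎

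Let $T\subseteq\mathbb R^3$ be nonempty, closed and convex. Consider Hermitian matrices

$$H(t)=H_0+t_1H_1+t_2H_2+t_3H_3=\begin{bmatrix}A(t)&B(t)^*\\B(t)&C(t)\end{bmatrix},$$

where $A(t)$ is $n\times n$ and $C(t)>0$ for $t\in T$. The blocks $B$ and $C$ may be empty. Let $M=A-B^*C^{-1}B$ be the Schur complement. Partitioning $z=(y,u)$ accordingly, we seek

$$v=\inf_{\|y\|=1,\ u}\ \sup_{t\in T}z^*H(t)z\ \in\mathbb R\cup\{+\infty\}. \tag{4.1}$$

**Definition 4.2.** Let $d=\sup_{t\in T}\lambda_1(M(t))$. Call $t^0$ *exceptional* if it is an interior point of $T$ in $\mathbb R^3$, $\lambda_1(M(t^0))=d$, and this eigenvalue has multiplicity exactly two. If there is no exceptional point, put $\Phi(M)=d$. Otherwise choose an exceptional point $t^0$ and put

$$\Phi(M)=\min_{h\in\mathbb R^3,\ \|h\|=1}\ \ \sup_{s\ge0,\ t^0+sh\in T}\lambda_2\big(M(t^0+sh)\big). \tag{4.2}$$

**Theorem 4.3.** *We have $v=\Phi(M)$. In particular, the value in (4.2) does not depend on the choice of $t^0$. The minimum in (4.2) is attained.*

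That $v=d$ in the absence of an exceptional point is, under Slater conditions, contained in the tightness test of Ai, Liang and Yuan [2]. Their test detects a gap but does not give the value $v$ when a gap occurs. Formula (4.2) gives that value. A second singular value plays a comparable role in the real stability radius formula [15], and the topological use of eigenvalue counts for quadratic systems goes back to Agrachev [1].

*Proof.* Put $Z(t)=\begin{bmatrix}I\\-C(t)^{-1}B(t)\end{bmatrix}$. Then $H(t)Z(t)=\begin{bmatrix}M(t)\\0\end{bmatrix}$, and consequently $\partial M/\partial t_j=Z^*H_jZ$. For $t\in T$ and $z=(y,u)$,

$$z^*H(t)z\ge y^*M(t)y,\qquad\text{with equality exactly when }z=Z(t)y. \tag{4.3}$$

Hence $v\ge d$. Moreover, $\lambda_1(M(t))$ is concave on $T$, being an infimum of affine functions.

Let $g(t,y)\in\mathbb R^3$ have the components $y^*Z(t)^*H_jZ(t)y$, and put $\mathcal W(t,\mathcal V)=\{g(t,y):y\in\mathcal V,\ \|y\|=1\}$. For $z=Z(t)y$,

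$$z^*H(t')z=y^*M(t)y+g(t,y)^T(t'-t). \tag{4.4}$$

Let $\mathcal N(t)=\{p:\ p^T(t'-t)\le0\text{ for all }t'\in T\}$ be the normal cone. It equals $\{0\}$ at interior points of $T$ and is unbounded at boundary points. By (4.4),

$$\|y\|=1,\quad g(t,y)\in\mathcal N(t)\quad\Longrightarrow\quad v\le y^*M(t)y. \tag{4.5}$$

*Step 1: truncation.* For large $k$, let $T_k=\{t\in T:\|t\|\le k\}$, and let $v_k$ be the value of (4.1) for $T_k$. The functions $f_k(z)=\max_{t\in T_k}z^*H(t)z$ are continuous and nondecreasing in $k$. Their sublevel sets in $\{\|y\|=1\}$ are compact, because $C(t)>0$. If $\ell=\lim v_k$ is finite, then the sets $\{f_k\le\ell\}$ are nonempty and nested, so they have a common point. Hence $v_k\uparrow v$, and $v$ is attained when it is finite.

*Step 2: the first-order condition.* Let $T$ be compact, let $t^0$ maximize $\lambda_1(M(t))$, and let $\mathcal V_0$ be the corresponding eigenspace. For $t\in T$, the one-sided derivative of $\lambda_1(M(\cdot))$ at $t^0$ in the direction $t-t^0$ is

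$$\min_{p\in\operatorname{conv}\mathcal W(t^0,\mathcal V_0)}p^T(t-t^0),$$

and it is nonpositive. The minimax theorem for compact convex sets therefore gives

$$\operatorname{conv}\mathcal W(t^0,\mathcal V_0)\cap\mathcal N(t^0)\ne\emptyset. \tag{4.6}$$

If $t^0$ is not exceptional, then $\dim\mathcal V_0\neq2$ or $\mathcal N(t^0)$ is unbounded. By Lemma 4.1, $\mathcal W(t^0,\mathcal V_0)$ itself meets $\mathcal N(t^0)$. Then (4.5) gives $v=d$.

Now let $T$ be arbitrary, with no exceptional point. By concavity, an exceptional point for $T_k$ would be exceptional for $T$. Hence $v_k\le d$ for all large $k$, and $v=d$.

For the rest of the proof, let $t^0$ be exceptional, with eigenspace $\mathcal V_0$.

*Step 3: every ray gives an upper bound for $v$.* By Step 1 we may assume that $T$ is compact. Fix $h$, and let $t(s)=t^0+sh$, $0\le s\le s_1$, be the part of the ray in $T$. Then $t(s_1)$ is a boundary point of $T$. Let $\ell>\max_s\lambda_2(M(t(s)))$, and suppose that $v\ge\ell$.

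Let $\mathcal P$ be the set of pairs $(s,\mathcal V)$ such that $s\in[0,s_1]$, $\dim\mathcal V=2$, and $M(t(s))-\ell I$ is negative definite on $\mathcal V$. It is open in the product of $[0,s_1]$ with the Grassmannian, and its fibre over each $s$ is nonempty.

Each fibre is connected. To see this, let $\Pi$ be the spectral projector of $M(t(s))$ for the eigenvalues below $\ell$. For $\mathcal V$ in the fibre, the subspaces $(\Pi+\sigma(I-\Pi))\mathcal V$, $0\le\sigma\le1$, form a path in the fibre from $\mathcal V$ to a subspace of $\operatorname{range}\Pi$. The two-dimensional subspaces of $\operatorname{range}\Pi$ form a connected subset of the fibre. Since the projection $\mathcal P\to[0,s_1]$ is open and surjective, $\mathcal P$ is connected.

By (4.5) and $v\ge\ell$,

$$\mathcal W(t(s),\mathcal V)\cap\mathcal N(t(s))=\emptyset\qquad\text{for all }(s,\mathcal V)\in\mathcal P. \tag{4.7}$$

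The continuous function

$$\delta(s,\mathcal V)=\min_{\|e\|=1}\ \max_{p\in\mathcal W(t(s),\mathcal V)}e^Tp$$

is positive, zero or negative according as $0$ lies in the interior of $\operatorname{conv}\mathcal W(t(s),\mathcal V)$, on its boundary, or outside it. Every normal cone contains $0$. So by (4.7) and Lemma 4.1, $\delta$ has no zero on $\mathcal P$.

Now $(0,\mathcal V_0)\in\mathcal P$, and $\delta(0,\mathcal V_0)\ge0$ by (4.6). Hence $\delta>0$ throughout $\mathcal P$. For $(s_1,\mathcal V)\in\mathcal P$, the unbounded cone $\mathcal N(t(s_1))$ thus meets $\operatorname{conv}\mathcal W(t(s_1),\mathcal V)$ at $0$. By Lemma 4.1 it meets $\mathcal W(t(s_1),\mathcal V)$, contradicting (4.7). Therefore $v\le\max_s\lambda_2(M(t(s)))$.

*Step 4: some ray attains $v$.* If $v=\infty$, this follows from Step 3. Otherwise let $z_\star=(y_\star,u_\star)$ be a minimizer in (4.1), and put $\hat H(t)=H(t)-v\operatorname{diag}(I_n,0)$. Then $z_\star^*\hat H(t)z_\star\le0$ for all $t\in T$. Since $d\le v$, the matrix $\hat H(t^0)$ is negative semidefinite on the two-dimensional space $Z(t^0)\mathcal V_0$.

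Choose $w\in Z(t^0)\mathcal V_0$, linearly independent of $z_\star$, with $w^*\hat H(t^0)z_\star=0$. If $z_\star\notin Z(t^0)\mathcal V_0$, any nonzero solution of this single equation will do. Otherwise take $w=Z(t^0)y'$ with $0\neq y'\in\mathcal V_0$ and $y'\perp y_\star$.

The map $h\mapsto\sum_jh_jw^*H_jz_\star$ from $\mathbb R^3$ to $\mathbb C$ is real-linear, so it vanishes at some unit vector $h$. Choose the sign of $h$ so that $\sum_jh_jw^*H_jw\le0$. Then every $t=t^0+sh\in T$ with $s\ge0$ satisfies

$$w^*\hat H(t)w\le0,\qquad w^*\hat H(t)z_\star=0,\qquad z_\star^*\hat H(t)z_\star\le0.$$

So $\hat H(t)$ is negative semidefinite on $\operatorname{span}\{w,z_\star\}$. Because $C(t)>0$, this span contains no nonzero vector $(0,u)$, and its $y$-components form a two-dimensional space. By (4.3), $M(t)\le vI$ on that space. The Courant–Fischer theorem gives $\lambda_2(M(t))\le v$. ∎

To apply the theorem, take $G$ and $D$ from (3.1). For $t_2\ge0$ and $t_3\in\mathbb R$ put

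$$P_{\omega,c}(t_2,t_3)=\begin{cases}t_2(G-it_3I)(D+t_2I)^{-1}(G+it_3I)-t_3^2I-t_2D,&D>0,\\ G^2,&D=0,\end{cases}$$

and

$$M_{\omega,b,c}(t)=t_1F_b+P_{\omega,c}(t_2,t_3),\qquad t\in T=[0,\infty)^2\times\mathbb R.$$

The following is our main result.

**Theorem 4.4.** *Let the system (1.1) be asymptotically stable.*

1. *For all $\rho,\kappa\in\{0,1\}$, and in particular for $S_d$, we have $\alpha(\omega,b,c)^2=\Phi(M_{\omega,b,c})$ and*
$$r^{S_{\rho\kappa}}(J,R,Q)^2=\min\Big\{q^2,\ \inf_{\omega,b,c}\big(b^2+c^2+\Phi(M_{\omega,b,c})\big)\Big\}. \tag{4.8}$$

2. *For $\rho=1$, and in particular for $S_i$,*
$$r^{S_{1\kappa}}(J,R,Q)^2=\min\Big\{q^2,\ \inf_{\omega,c}\Big(c^2+\sup_{t_2\ge0,\ t_3\in\mathbb R}\lambda_1\big(R^2+P_{\omega,c}(t_2,t_3)\big)\Big)\Big\}. \tag{4.9}$$

3. *For fixed $Q$,*
$$r^{S_d}(J,R)^2=\inf_{\omega\in\mathbb R,\ b\ge0}\Big(b^2+\sup_{t_1\ge0}\lambda_1\big((iJ+\omega Q^{-1})^2+t_1(R^2-bR)\big)\Big). \tag{4.10}$$

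*The functions maximized in (4.9) and (4.10) are concave.*

*Proof.* Let $D>0$, and define $H(t)$ by

$$z^*H(t)z=\|Gy-u\|^2+t_1y^*F_by+t_2\big(u^*D^{-1}u-y^*Dy\big)-2t_3\Im(y^*u).$$

For $\|y\|=1$, the supremum over $T$ is $\|Gy-u\|^2$ if $(y,u)$ is feasible in (3.3), and $+\infty$ otherwise. Hence $v=\alpha(\omega,b,c)^2$. Also $C(t)=I+t_2D^{-1}>0$.

Since $y^*Gy$ is real,

$$\|Gy-u\|^2-2t_3\Im(y^*u)=\|(G+it_3I)y-u\|^2-t_3^2\|y\|^2.$$

Moreover, for every vector $f$,

$$\min_u\big(\|f-u\|^2+t_2u^*D^{-1}u\big)=t_2f^*(D+t_2I)^{-1}f.$$

So the Schur complement of $H(t)$ is $M_{\omega,b,c}(t)$. If $D=0$, take $H(t)=G^2+t_1F_b$, without the variable $u$. Part 1 now follows from Theorems 3.2 and 4.3.

For part 2, use the same $H(t)$ with $R^2$ in place of $F_b$, on the set $T=\{1\}\times[0,\infty)\times\mathbb R$. Then $v$ is the inner minimum in (3.6). For part 3, we have $r^{S_d}(J,R)^2=\inf_{\omega,b}(b^2+\alpha(\omega,b,0)^2)$, and we use $T=[0,\infty)\times\{0\}^2$. Neither set has interior points in $\mathbb R^3$, so $v=d$ in both cases. ∎

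**Remark 4.5.** Part 1 determines the full trade-off between $\|\Delta_J\|$, $\|\Delta_R\|$ and $\|\Delta_Q\|<q$. It therefore gives the radius for every monotone norm of these three numbers, including weighted Euclidean norms and the maximum norm.

## 5 Global computation and an example

The outer minimization in Theorem 4.4 can be restricted to a finite set with a guaranteed error.

**Theorem 5.1.** *Let $0<\varepsilon<q$, and let $\hat r^2$ be the right-hand side of (4.8) with the infimum restricted to*

$$b,c\in\varepsilon\mathbb Z\cap[0,q-\varepsilon],\qquad \omega\in\varepsilon(q-c)\mathbb Z,\qquad|\omega|\le(\|J\|+q)(\|Q\|+q).$$

*Then $\hat r-2\varepsilon\le r^{S_{\rho\kappa}}(J,R,Q)\le\hat r$.*

*Proof.* Write $r$ for the radius. Clearly $r\le\hat r\le q$, so we may assume $r<q-2\varepsilon$. Take an optimal triple, with $\omega$ and $y$ as in (3.5). Then $i\omega$ is an eigenvalue of $(J+\Delta_J)(Q+\Delta_Q)$, so $\omega$ obeys the stated bound.

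Round $\|\Delta_R\|$ and $\|\Delta_Q\|$ up to grid values $b$ and $c$, and round $\omega$ towards zero to a grid value $\omega'$. Keep $y$, $\Delta_R$ and $\Delta_Q$. The vector prescribed for $\Delta_Jy$ in (3.5) changes by at most $|\omega-\omega'|/(q-c)\le\varepsilon$. Hence $\alpha(\omega',b,c)\le\|\Delta_J\|+\varepsilon$, and $\hat r\le r+\sqrt3\,\varepsilon$. ∎

The same grid in $(\omega,c)$ serves for (4.9), where $b$ has been minimized exactly. The same argument applies to (4.10) with $c=0$, $b\le\|R\|+\varepsilon$ and $|\omega|\le(\|J\|+\|R\|)\|Q\|$, because that radius is at most $\|R\|$. In these two cases, each grid point requires only a concave maximization in at most two variables.

The cost of a grid grows as a power of $1/\varepsilon$. To obtain a power of $\log(1/\varepsilon)$, we use the following result of Grigoriev and Pasechnik [11, Theorem 1.2 and Corollary 1.6]. Let $f_1,\dots,f_m\in\mathbb Z[X_1,\dots,X_N]$ have degree at most two, and let $p$ be an integer polynomial in $m$ variables. For fixed $m$ and fixed $\deg p$, one can decide in time polynomial in $N$ and the bit size whether $p(f_1,\dots,f_m)$ has a zero in $\mathbb R^N$.

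**Theorem 5.2.** *Let the entries of $J,R,Q$ have rational real and imaginary parts. Let $r$ be any radius in Definition 2.1, with or without the restriction $\Delta_Q=0$. For rational $\tau\ge0$, one can decide in polynomial time whether $r\le\tau$. Hence $r$ can be computed to absolute error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For real $J,R,Q$, the same holds when the perturbations are required to be real.*

*Proof.* Suppose first that $Q$ may be perturbed. If $Q-\tau I$ is not positive definite, then $r\le\tau$ by (2.1). Otherwise every triple of size at most $\tau$ has $Q+\Delta_Q>0$.

For complex perturbations put $\mathbb F=\mathbb C$, $k=1$ and $\Omega=i$. For real perturbations put $\mathbb F=\mathbb R$, $k=2$ and $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. A matrix $A\in\mathbb F^{n,n}$ has the eigenvalue $i\omega$ if and only if $AX=\omega X\Omega$ for some nonzero $X\in\mathbb F^{n,k}$. In the real case, the columns of $X$ are the real and imaginary parts of an eigenvector.

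Introduce unknowns $X,Y,V\in\mathbb F^{n,k}$ and $a,b,c,\omega\in\mathbb R$. Here $Y$ stands for $(Q+\Delta_Q)X$ and $V$ for $\Delta_RY$. With $\kappa=1$ for the set $S$, put

$$U=\omega X\Omega-(J-R)Y+V,\qquad W=Y-QX+\tfrac{(1-\kappa)c}{2}X.$$

The eigenvalue equation becomes $\Delta_JY=U$ and $\big(\Delta_Q+\frac{(1-\kappa)c}2I\big)X=W$. The bounds $-cI\le\Delta_Q\le\kappa cI$ say that the matrix in parentheses has norm at most $(1+\kappa)c/2$.

By Lemmas 2.2–2.4, $r\le\tau$ if and only if the following system is solvable:

- $a,b,c\ge0$, $\ a^2+b^2+c^2\le\tau^2$ and $\operatorname{tr}X^*X=1$;
- $Y^*U$ is skew-Hermitian and $U^*U\le a^2Y^*Y$;
- $X^*W$ is Hermitian and $4W^*W\le(1+\kappa)^2c^2X^*X$;
- for $S$: $Y^*V$ is Hermitian and $V^*V\le b^2Y^*Y$;
- for $S_{\rho\kappa}$: $Y^*F_bY\le0$, with $V$ replaced throughout by $-RY$.

All these conditions concern matrices of size at most $2\times2$. Their entries are polynomials of bounded degree in $a,b,c,\omega$ and in a bounded number of rational quadratic forms in the real coordinates of $X,Y,V$. A Hermitian matrix of size at most two is positive semidefinite exactly when its trace and determinant are nonnegative.

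Replace each inequality by an equation with a squared slack variable, sum the squares of all equations, and clear denominators. The result has the form $p(f_1,\dots,f_m)=0$, where the $f_j$ are the quadratic forms and the scalar variables. Both $m$ and $\deg p$ are bounded independently of $n$, so [11] applies.

For fixed $Q$, omit the initial test and add the condition $c=0$. In every case the triple $(0,-R,0)$ shows that $r\le\operatorname{tr}R$, and bisection completes the proof. ∎

Theorem 5.2 is a complexity statement. The polynomial may have large degree, and we have not implemented the method.

Our last example shows that the identity $\alpha^2=\Phi(M)$ needs the second eigenvalue.

**Example 5.3.** Take the set $S_d$ and

$$J=\frac i5\begin{bmatrix}43&15\\15&-4\end{bmatrix},\quad R=\begin{bmatrix}7&1\\1&5\end{bmatrix},\quad Q=\begin{bmatrix}6&0\\0&8\end{bmatrix},\quad(\omega,b,c)=\big(\tfrac{48}5,6,5\big).$$

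Then

$$G=\begin{bmatrix}3&3\\3&-3\end{bmatrix},\qquad D=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad F_b=\begin{bmatrix}8&6\\6&-4\end{bmatrix}.$$

At $t^0=(\frac12,2,0)$ we have $M(t^0)=5I$, and the three partial derivatives of $M$ are

$$F_b,\qquad\begin{bmatrix}-2&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}0&i\\-i&0\end{bmatrix}.$$

Up to phase, the only unit vectors for which the last two components of $g(t^0,y)$ vanish are $y_\pm=(1,\pm\sqrt2)^T/\sqrt3$. They give $g(t^0,y_\pm)=(\pm4\sqrt2,0,0)$. By (4.3) and (4.4), $\lambda_1(M(t))\le5-4\sqrt2\,|t_1-\frac12|$. Hence $d=5$, and $t^0$ is exceptional.

If $v=5$, then by (4.3) a minimizer has the form $Z(t^0)y$. By (4.4) it satisfies $g(t^0,y)=0$, which is impossible. Since $F_b$ is indefinite, (3.3) is feasible. Therefore

$$\sup_{t\in T}\lambda_1(M(t))=5<\alpha(\omega,b,c)^2<\infty.$$

The example concerns one parameter triple. It does not show that a gap occurs at a minimizer of (4.8).

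## 6 Conclusions

We have extended the three structured stability radii of [6] to simultaneous perturbations of $J$, $R$ and $Q$. The structure-preserving radii are given exactly by eigenvalue optimization problems in a fixed number of real parameters. All the radii, including their real versions and those with fixed $Q$, can be computed globally in polynomial time. Eigenvalue formulas for $r^S(J,R,Q)$ and for real perturbations remain to be found.

## References

1. A. A. Agrachev, Topology of quadratic maps and Hessians of smooth maps, *J. Soviet Math.* 49 (1990).
2. W. Ai, W. Liang, J. Yuan, On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints, arXiv:2304.04174.
3. N. Aliyev, V. Mehrmann, E. Mengi, Computation of stability radii for large-scale dissipative Hamiltonian systems, arXiv:1808.03574.
4. Y. H. Au-Yeung, N.-K. Tsing, An extension of the Hausdorff–Toeplitz theorem on the numerical range, *Proc. Amer. Math. Soc.* 89 (1983), 215–218.
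5. M. K. Baghel, N. Gillis, P. Sharma, Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems, arXiv:2104.01170.
6. P. Benner, V. Mehrmann, A. Prajapati, P. Sharma, Computation of structured stability radii for Dissipative-Hamiltonian systems, arXiv:2511.14935.
7. P. Benner, V. Mehrmann, A. Prajapati, P. Sharma, Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems, arXiv:2605.13891.
8. S. Bora, M. Karow, C. Mehl, P. Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures, *SIAM J. Matrix Anal. Appl.* 35 (2014), 453–475.
9. C. Davis, W. M. Kahan, H. F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.* 19 (1982), 445–469.
10. J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129 (1982), 242–250.
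11. D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005), 20–52.
12. M. G. Krein, The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I, *Mat. Sbornik* 20 (1947), 431–495.
13. C. Mehl, V. Mehrmann, P. Sharma, Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations, *SIAM J. Matrix Anal. Appl.* 37 (2016), 1625–1654.
14. C. Mehl, V. Mehrmann, P. Sharma, Stability radii for real linear Hamiltonian systems with perturbed dissipation, *BIT* 57 (2017), 811–843.
15. L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, J. C. Doyle, A formula for computation of the real stability radius, *Automatica* 31 (1995), 879–890.
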